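# Fresher Weights Can Be Worse: The Cost of Module-Wise Descending Asynchronism in Forward Gradient Training

Claude

*Autonomous unpublished manuscript*

**Abstract**

AsyncFGD pipelines forward gradient descent over $K$ modules and lets each module use the newest weights available to it. We ask whether this freshness helps. As a baseline we consider AlignedFGD, which makes every module as stale as the first, at the cost of a short queue of scalars. On smooth losses in dimension $d$ whose Hessian trace is at most $r$ times the smoothness constant, the best constant in the $1/T$ convergence rate is $\Theta(r+K)$ for AlignedFGD and $\Theta(r+\sqrt{dK})$ for AsyncFGD. Fresher weights therefore reintroduce the dimension. On an explicit layer-balancing loss, AsyncFGD diverges exponentially in mean square at a stepsize for which AlignedFGD converges. The gap comes from cancellation between the Hessian traces of different modules, and we determine its size for every amount of cancellation.

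## 1 Introduction

Training on an edge device is limited by memory, much of which backpropagation spends on stored activations. Forward gradient descent (FGD) avoids this storage by updating along a random tangent, scaled by one directional derivative [2, 3]. Zhao, Zhang, Huo and Gu [1] turned FGD into a pipeline, AsyncFGD, that keeps all $K$ workers busy. Its defining feature is descending staleness: the first module is $K-1$ updates behind, the second is $K-2$ behind, and the last is current.

This profile is optional. An FGD update is determined by a scalar and a random seed, so a module can postpone it without keeping a second copy of its weights. This raises a question: **should the later modules use their fresher weights at all?**

In the worst case they should not. An FGD step is mostly noise, about $\sqrt d$ times longer than its useful part. FGD tolerates this noise in high dimension because it is isotropic, so the loss responds only through the trace of the Hessian. Uniform staleness preserves this property. Descending staleness evaluates a network whose late modules have absorbed more noise than its early ones, and a loss of small trace can be very sensitive to the imbalance.

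We prove three results.

1. The worst-case rate constant is $\Theta(r+\sqrt{dK})$ under descending staleness and $\Theta(r+K)$ under uniform, maximal staleness. If the partial traces along the pipeline are at most $b$ times the smoothness constant in absolute value, the first constant becomes $\Theta(r+K+\sqrt{bK})$ (Theorem 6.4).
2. No fixed stepsize sequence gives AsyncFGD a dimension-free guarantee, unless it keeps at most one active sample in the pipeline (Theorem 6.3).
3. Under the assumptions of [1], the factor $K+K^4$ in its constant-stepsize bound can be removed (Remark 5.8).

## 2 Related Works

### 2.1 Forward Gradients and Effective Dimension

The classical analysis of Gaussian directional derivatives pays a factor $d$ [4]. Malladi et al. [5] replace it by the effective rank of a matrix dominating the Hessian. Yue et al. [6] use the Hessian's trace norm, and [7] shows that the trace norm alone governs the two-point method beyond quadratics. Peng et al. [8] give lower bounds under low curvature trace. These results are synchronous. Lemma 5.5 below is a descent inequality of the same kind, and our contribution concerns $K\ge2$.

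### 2.2 Staleness in Pipelines

PipeDream [9] has the same descending profile as AsyncFGD. Its optional vertical synchronization equalizes the staleness by stashing weights, and AlignedFGD is the forward-gradient counterpart of that idea. Zmushko et al. [10] advocate constant delay in language-model training, in a schedule where the delay is also much smaller. Stage-dependent delays under backpropagation are analyzed in [11, 12].

Delay enters the complexity of SGD additively [13, 14], and Lian et al. [15] give dimension-dependent rates for asynchronous zeroth-order methods. Our upper bound follows the perturbed-iterate approach [16], but it cannot use the distance between the stale and current points, which grows with $d$. We know of no earlier result in which lowering some modules' staleness worsens the rate by an unbounded factor.

## 3 Preliminaries

**Forward Gradient Descent.** We minimize $f:\mathbb R^d\to\mathbb R$. Iteration $t$ draws an independent sample $\omega_t$ and a tangent $u_t\sim N(0,I_d)$, evaluates the network at a point $\hat w^t$, and sets

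$$g_t=\nabla f_{\omega_t}(\hat w^t),\qquad s_t=\langle g_t,u_t\rangle,\qquad w^{t+1}=w^t-\gamma s_tu_t. \tag{1}$$

The forward pass computes $s_t$ without forming $g_t$. For $t<0$ we put $w^t=w^0$ and $s_t=0$. Sequential FGD has $\hat w^t=w^t$.

**Module-Wise Staleness.** The coordinates are split into nonempty modules $0,\dots,K-1$. If module $k$ has staleness $\tau_k$, then $\hat w^t_k=w_k^{t-\tau_k}$. AsyncFGD is the case $\tau_k=K-1-k$ [1, Section 4]. Let $P_j$ be the projection onto the modules with $\tau_k\ge j$. Then

$$w^t=\hat w^t-\gamma\sum_{j=1}^{K-1}s_{t-j}P_ju_{t-j}. \tag{2}$$

We call $\hat w^t$ the *evaluated* weights and $w^t$ the *iterate*.

## 4 AlignedFGD

### 4.1 Equalizing the Staleness

AlignedFGD takes $\tau_k=K-1$ for every $k$, so that $P_j=I$ and $\hat w^t=w^{t-K+1}$. Module $k$ holds each broadcast scalar for $k$ extra ticks.

**Algorithm 1** AlignedFGD (operations with a negative index are skipped)

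```
for tick c = 0, 1, 2, ... do
    each module k processes sample c-k and sends on its activation and JVP
    the last module broadcasts s[c-K+1], and every module queues it
    for each module k in parallel do
        i = c-K+1-k                    // AsyncFGD uses i = c-K+1
        regenerate the local part of u[i] from its seed
        subtract gamma * s[i] * u[i] from the local weights
```

Computation and communication per tick are those of AsyncFGD. Each module stores one copy of its weights and $O(K)$ scalars and seeds.

### 4.2 Acceleration of AlignedFGD

The table gives the number of ticks that the best $1/T$ guarantee needs to bring the average squared gradient below $\epsilon^2$. The unit is $L\Delta/\epsilon^2$, in the notation of Section 5, and there is no sampling noise.

| Method | Ticks |
|---|---|
| Sequential FGD ($K$ ticks per iteration) | $\Theta(Kr)$ |
| AsyncFGD | $\Theta(r+\sqrt{dK})$ |
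| AlignedFGD | $\Theta(r+K)$ |

AlignedFGD has linear speedup for $K\le r$ in every dimension. When $d\gg Kr^2$, AsyncFGD has a worse guarantee than using no pipeline.

## 5 Convergence Analysis

A Lipschitz gradient is differentiable almost everywhere, and conditions on the Hessian are meant in that sense.

**Assumption 5.1.** The gradient of $f$ is $L$-Lipschitz, $\Delta=f(w^0)-\inf f$ is finite, and $\operatorname{tr}\nabla^2f\le rL$ for some $r\ge1$.

**Assumption 5.2.** For every $w$, $\mathbb E\nabla f_\omega(w)=\nabla f(w)$ and $\mathbb E\|\nabla f_\omega(w)-\nabla f(w)\|^2\le\sigma^2$.

The next assumption is needed only for AsyncFGD.

**Assumption 5.3.** For some $b\ge1$, every projection $P$ onto an initial segment of the modules satisfies $|\operatorname{tr}(P\nabla^2f)|\le bL$.

Smoothness alone permits $r=b=d$. The first two lemmas describe how a smooth function responds to Gaussian noise.

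**Lemma 5.4 (Smoothing).** *Let $f$ have $L$-Lipschitz gradient, let $\xi\sim N(0,\Sigma)$, and suppose $\operatorname{tr}(\Sigma\nabla^2f)\le2\beta$. Then $h(v)=f(v)+\beta-\mathbb Ef(v+\xi)$ is nonnegative, and*

$$\|\mathbb E\nabla f(v+\xi)-\nabla f(v)\|^2\le4Lh(v).$$

**Lemma 5.5 (Descent).** *Under Assumption 5.1, for fixed $v,g$ and $u\sim N(0,I_d)$,*

$$\mathbb Ef(v-\gamma\langle g,u\rangle u)\le f(v)-\gamma\langle\nabla f(v),g\rangle+\tfrac12\gamma^2L(r+4)\|g\|^2.$$

The pending part of a tangent has affected the pipeline only through one inner product. The rest of it is therefore still Gaussian. Fix $t$, and let $\Pi_j$ be the projection onto the span of $P_jg_{t-j}$.

**Lemma 5.6 (Pending Updates).** *There is a $\sigma$-field $\mathcal V_t$ that determines $\hat w^t$ and given which $w^t\sim N(\hat w^t+\mu_t,\Sigma_t)$, where*

$$\mu_t=-\gamma\sum_{j=1}^{K-1}s_{t-j}\Pi_ju_{t-j},\qquad \Sigma_t=\gamma^2\sum_{j=1}^{K-1}s_{t-j}^2(P_j-\Pi_j).$$

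**Theorem 5.7.** *Let Assumptions 5.1 and 5.2 hold. For AsyncFGD, let Assumption 5.3 hold as well. For AlignedFGD, put $b=r$ with no further assumption. If*

$$0<\gamma\le\frac1{50L\,(r+K+\sqrt{bK})},$$

*then for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\hat w^t)\|^2\le\frac{5\Delta}{\gamma T}+\left(10\gamma Lr+900\gamma^2L^2bK\right)\sigma^2. \tag{3}$$

*For AsyncFGD with $b=d$, the average of $\mathbb E\|\nabla f(w^t)\|^2$ is at most three times the right side.*

*Remark 5.8.* Suppose, as in [1], that $\|\nabla f_\omega\|^2\le M$, and take $r=b=d$. For $\gamma\le1/(150dL)$, the theorem bounds the average of $\mathbb E\|\nabla f(w^t)\|^2$ by

$$\frac{15\Delta}{\gamma T}+150\,\gamma LdM.$$

For larger $\gamma$ the same bound holds because it exceeds $M$. The second term in [1, Theorem 5.6] is $4(d+4)\gamma L(K+K^4)M$.

*Remark 5.9.* If every module has nonnegative Hessian trace, or the Hessian has trace norm at most $rL$, then $b=r$ is valid and AsyncFGD is dimension-free too. This covers convex losses, including every quadratic that is bounded below. An analysis on such quadratics therefore cannot detect the separation in the next section.

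## 6 Lower Bounds

In this section $K\ge2$, the modules have equal size $d/K$, and $\sigma=0$.

### 6.1 A Layer-Balancing Loss

Choose disjoint groups of coordinates $y,z\in\mathbb R^n$ and one further coordinate $x$. Define

$$F(w)=\frac{(\|z\|^2-\|y\|^2)^2}{\|y\|^2+\|z\|^2}+\frac{x^2}2,\qquad f=\frac L9F, \tag{4}$$

where the fraction is zero at $y=z=0$. The fraction is a normalized form of the balancing penalty familiar from matrix factorization (see [17]). We always start from $x=1$ and $y=z=0$. Running (1) on $f$ is the same as running it on $F$ with stepsize $\eta=\gamma L/9$.

**Lemma 6.1.** *The loss (4) satisfies Assumption 5.1 with $r=1$ and Assumption 5.3 with $b=2n+1$. Moreover, $2F\le\|\nabla F\|^2\le16F$.*

In particular, every stationary point is a global minimum. By Theorem 5.7, AlignedFGD with $\gamma=1/(75L(K+1))$ has $\sum_t\mathbb Ef(w^t)=O(K\Delta)$, whatever the value of $n$.

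### 6.2 Divergence of AsyncFGD

Place $y$ in stale modules and $z$ in fresh ones. Each update then inflates the evaluated $z$ before it inflates the evaluated $y$. The imbalance produces a large gradient, which produces larger updates.

**Theorem 6.2.** *Let $m=\lfloor(K+2)/4\rfloor$, let $\nu$ be an integer with $256\le\nu\le d/K-1$, and put $n=m\nu$. Let $y$ take $\nu$ coordinates from each of the first $m$ modules, and let $z$ take $\nu$ from each of the last $m$. Suppose $A=\gamma L\sqrt{nm}\ge48000$, and put*

$$p=3e^{-n/32}+(300/A)^m.$$

*For every $t\ge m$, with probability at least $(1-4p)^t$, AsyncFGD satisfies*

$$\|\nabla F(\hat w^t)\|^2\ge\eta^2np^2\,100^{\,t/K-3}. \tag{5}$$

*Both $\mathbb E\|\nabla f(\hat w^t)\|^2$ and $\mathbb E\|\nabla f(w^t)\|^2$ are $\Omega(50^{t/K})$ as $t\to\infty$.*

For the largest $\nu$, the product $nm$ has order $dK$. Once $d/K$ exceeds an absolute constant, AsyncFGD therefore diverges at the stepsize used above for AlignedFGD.

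The dimension also enters under varying stepsizes, including the diminishing sequence in [1].

**Theorem 6.3.** *Fix $K$, $L$ and a deterministic sequence $\gamma_t\ge0$ with two positive entries fewer than $K$ iterations apart. There are $t$ and $c>0$ such that, for all large $d$, AsyncFGD on a loss of the form (4) has $\mathbb E\|\nabla f(w^t)\|^2\ge cd$. For AlignedFGD, this expectation is bounded uniformly in $d$.*

### 6.3 Tight Rates

For $1\le r\le b\le d$, define the best constant in the $1/T$ rate of a method by

$$\mathcal C=\inf_{\gamma>0}\ \sup_{f,\,w^0}\ \frac1{L\Delta}\sum_{t=0}^\infty\mathbb E\|\nabla f(\hat w^t)\|^2.$$

The supremum is over instances with $\Delta>0$ that satisfy Assumptions 5.1 and 5.3.

**Theorem 6.4.** *With absolute implied constants,*

$$\mathcal C_{\rm Async}=\Theta\big(r+K+\sqrt{bK}\big),\qquad \mathcal C_{\rm Aligned}=\Theta(r+K).$$

*For $b=d$, where Assumption 5.3 is no restriction, $\mathcal C_{\rm Async}=\Theta(r+\sqrt{dK})$. In this case both rates also hold with $w^t$ in place of $\hat w^t$.*

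## 7 Limitations and Discussion

These are worst-case results with unoptimized constants, and we report no experiments. On a particular loss, AsyncFGD may still be the faster method. The hard loss is a constructed penalty, and we do not know how strongly module traces cancel in trained networks. Theorem 6.4 identifies the quantity to measure: cancellation matters once $\sqrt{bK}$ exceeds $r+K$.

The hard loss has an unbounded gradient, so it does not contradict the guarantee in [1]. Its divergence holds in mean square, and with high probability for $t\ll1/p$. We do not claim almost sure divergence. Our analysis does not cover Adam, clipping, or unequal tangent scales.

## 8 Conclusion

In a forward-gradient pipeline, staleness shared by all modules costs an additive $K$ in the rate constant. Descending staleness costs up to $\sqrt{dK}$, although no module is staler than before. Delaying a few scalars removes the extra cost.

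## A Appendix

Appendices B and C prove the results of Section 5, and Appendices D to G prove those of Section 6. Summands belonging to negative iterations are omitted. We repeatedly use the identity

$$\mathbb E\big[\langle g,u\rangle^2\|Pu\|^2\big]=\operatorname{rank}(P)\|g\|^2+2\|Pg\|^2, \tag{6}$$

valid for an orthogonal projection $P$ and $u\sim N(0,I)$. By induction, it shows that all iterates have finite second moments.

## B Proofs of Lemmas 5.4, 5.5 and 5.6

*Proof of Lemma 5.4.* If $f$ is $C^2$, Gaussian integration by parts gives

$$\frac{d}{d\lambda}\mathbb Ef(v+\sqrt\lambda\,\xi)=\tfrac12\mathbb E\operatorname{tr}\big(\Sigma\nabla^2f(v+\sqrt\lambda\,\xi)\big)\le\beta.$$

Integrating over $[0,1]$ gives $h\ge0$. For general $f$, convolve with a symmetric mollifier. This preserves the hypotheses and approximates $f$ uniformly, so again $h\ge0$.

The gradient of $h$ is $2L$-Lipschitz. Hence

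$$0\le h\Big(v-\frac{\nabla h(v)}{2L}\Big)\le h(v)-\frac{\|\nabla h(v)\|^2}{4L}.\qquad\square$$

*Proof of Lemma 5.5.* Assume $g\ne0$. Write $e=g/\|g\|$ and $u=\zeta e+u^\perp$. Given $\zeta$, the new point is Gaussian with mean $v-\gamma\zeta^2g$ and covariance $\gamma^2\zeta^2\|g\|^2(I-ee^\top)$. Since $\operatorname{tr}((I-ee^\top)\nabla^2f)\le(r+1)L$, Lemma 5.4 bounds its expected loss by

$$f(v-\gamma\zeta^2g)+\tfrac12\gamma^2\zeta^2L(r+1)\|g\|^2.$$

Apply smoothness to the first term, and use $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4=3$. $\square$

*Proof of Lemma 5.6.* The matrix $Q_j=P_j-\Pi_j$ is an orthogonal projection with $Q_jg_{t-j}=0$. It is known before $u_{t-j}$ is drawn. Without changing the law of the process, we may therefore generate

$$u_{t-j}=(I-Q_j)u'_j+Q_ju''_j,\qquad 1\le j<K,$$

from independent standard Gaussian vectors $u'_j,u''_j$. Let $\mathcal V_t$ be generated by the samples before iteration $t$, the tangents up to iteration $t-K$, and the vectors $u'_j$.

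We check in chronological order that $\mathcal V_t$ determines $\hat w^i$ for $i\le t$, and $g_i,s_i$ for $i<t$. For $t-j<i\le t$, the tangent $u_{t-j}$ enters the expansion of $\hat w^i$ as $s_{t-j}(I-P_{i-t+j})u_{t-j}$. We have $P_{i-t+j}\succeq P_j\succeq Q_j$, so the projection $I-P_{i-t+j}$ annihilates $Q_ju''_j$. Also $s_{t-j}=\langle g_{t-j},u'_j\rangle$. This completes the induction.

Thus $\mu_t$ and all $Q_j$ are $\mathcal V_t$-measurable. By (2),

$$w^t=\hat w^t+\mu_t-\gamma\sum_js_{t-j}Q_ju''_j,$$

and the $u''_j$ are independent of $\mathcal V_t$. $\square$

## C Proof of Theorem 5.7

Put

$$\mathsf A=\sum_{t<T}\mathbb E\|\nabla f(\hat w^t)\|^2,\qquad \mathsf G=\sum_{t<T}\mathbb E\|g_t\|^2,$$

so that $\mathsf A\le\mathsf G\le\mathsf A+T\sigma^2$. Define $\delta_t=\mathbb E[\nabla f(w^t)\mid\mathcal V_t]-\nabla f(\hat w^t)$. Then

$$\mathbb E\langle\nabla f(w^t),\nabla f(\hat w^t)\rangle\ge\tfrac12\mathbb E\|\nabla f(\hat w^t)\|^2-\tfrac12\mathbb E\|\delta_t\|^2.$$

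Apply Lemma 5.5 at each iteration, average over the sample, and sum. Since $r+4\le5r$,

$$\mathsf A\le\frac{2\Delta}\gamma+\sum_{t<T}\mathbb E\|\delta_t\|^2+5\gamma Lr\,\mathsf G. \tag{7}$$

**The mean.** Given the history before iteration $t-j$, the vector $s_{t-j}\Pi_ju_{t-j}$ has mean $P_j\nabla f(\hat w^{t-j})$. By (6), its second moment is at most $3\mathbb E\|g_{t-j}\|^2$. Split $\mu_t$ into conditional means and martingale differences. Cauchy–Schwarz for the former and orthogonality for the latter give

$$\sum_{t<T}\mathbb E\|\mu_t\|^2\le2\gamma^2(K^2\mathsf A+3K\mathsf G). \tag{8}$$

**The Gaussian part.** Let $\beta_t=\gamma^2Lb\sum_{j=1}^{K-1}s_{t-j}^2$. For both methods, $\operatorname{tr}(Q_j\nabla^2f)\le(b+1)L\le2bL$, and hence $\operatorname{tr}(\Sigma_t\nabla^2f)\le2\beta_t$. Moreover, $\sum_{t<T}\mathbb E\beta_t\le\gamma^2LbK\,\mathsf G$. Lemmas 5.4 and 5.6 give

$$\|\delta_t\|^2\le2L^2\|\mu_t\|^2+8Lh_t,\qquad h_t=f(\hat w^t+\mu_t)+\beta_t-\mathbb E[f(w^t)\mid\mathcal V_t].$$

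For AsyncFGD, Assumption 5.3 lets us apply Lemma 5.4 to $-f$ too. This gives $h_t\le2\beta_t$.

For AlignedFGD, smoothness and Young's inequality give

$$8Lh_t\le8L\big(f(\hat w^t)-\mathbb E[f(w^t)\mid\mathcal V_t]\big)+\tfrac14\|\nabla f(\hat w^t)\|^2+68L^2\|\mu_t\|^2+8L\beta_t.$$

Because $\hat w^t=w^{t-K+1}$, the expectations of the first term telescope to at most $8LK\Delta$.

**Combining the bounds.** In either case, (7) and (8) yield

$$\mathsf A\le\frac{2\Delta}\gamma+8LK\Delta+\Big(\frac14+140\gamma^2L^2K^2\Big)\mathsf A+\big(5\gamma Lr+436\gamma^2L^2bK\big)\mathsf G.$$

The numbers $\gamma Lr$, $\gamma LK$ and $\gamma L\sqrt{bK}$ sum to at most $1/50$. Therefore

$$5\gamma Lr+140\gamma^2L^2K^2+436\gamma^2L^2bK\le\tfrac9{50}<\tfrac14,\qquad 8LK\le\tfrac1{2\gamma}.$$

Substituting $\mathsf G\le\mathsf A+T\sigma^2$ and rearranging proves (3).

Finally, $\mathbb E\|w^t-\hat w^t\|^2=\mathbb E\|\mu_t\|^2+\mathbb E\operatorname{tr}\Sigma_t$. By (8) and $K\le d$, these terms sum to at most $9\gamma^2dK\,\mathsf G$. Hence

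$$\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le2\mathsf A+18\gamma^2L^2dK(\mathsf A+T\sigma^2).$$

For $b=d$ we have $\gamma^2L^2dK\le1/2500$, and the last assertion follows. $\square$

## D Proof of Lemma 6.1

Write $v=(y,z)$, $J=\operatorname{diag}(-I_n,I_n)$, $N=\|v\|^2$, $q=v^\top Jv$ and $\theta=q/N\in[-1,1]$. For $v\ne0$,

$$\nabla(q^2/N)=4\theta Jv-2\theta^2v,$$

$$\nabla^2(q^2/N)=4\theta J-2\theta^2I+\frac8N(Jv-\theta v)(Jv-\theta v)^\top.$$

Since $\|Jv-\theta v\|^2=N(1-\theta^2)$, this Hessian has trace $8(1-\theta^2)-4n\theta^2\le8$. Its eigenvalues are at least $-6$ and at most $8+4|\theta|-10\theta^2\le8.4$. The gradient extends continuously to $v=0$. Thus $F$ is $9$-smooth and $\operatorname{tr}\nabla^2F\le9$.

Assumption 5.3 holds because $f$ is $L$-smooth and depends on only $2n+1$ coordinates. The last claim follows from

$$\|\nabla F\|^2=(16-12\theta^2)\,q^2/N+x^2.\qquad\square \tag{9}$$

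In Appendices E and F, $g_t$ and $s_t$ refer to $F$. By (6), each coordinate of $s_tu_t$ has conditional variance at least $\|g_t\|^2$. For a step of size $\eta$, this gives

$$\mathbb E\|\nabla F(w^{t+1})\|^2\ge\mathbb E(x^{t+1})^2\ge\eta^2\,\mathbb E\|g_t\|^2. \tag{10}$$

## E Proof of Theorem 6.2

Put $\ell=2m-1$ and $\kappa=400/(\eta^2nm)=(180/A)^2$, and define

$$S_t=\eta^2n\sum_{0\le i<t}s_i^2,\qquad t'=t-m+1,\qquad t''=t-K+m.$$

We have $4m-2\le K\le5m$, so $t''\le t'-\ell$. Write $s_i=\|g_i\|\zeta_i$, where $\zeta_i$ is the component of $u_i$ along $g_i$, or along a fixed direction if $g_i=0$. Each $\zeta_i$ is standard normal and independent of the earlier tangents.

The vector $\hat z^t$ contains the updates $i<t'$ in full and the updates $t'\le i<t$ in part. The vector $\hat y^t$ contains only updates $i<t''$, of which the last $m-1$ are partial.

**Good events.** At each time $t\ge1$, consider the following conditions. A condition on an empty matrix holds automatically.

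- **(a)** Form the matrix whose columns are the $z$-parts of $u_i$ for $t'-\ell\le i<t'$. Project it orthogonally to $z^{t'-\ell}$ and to the $m-1$ partial tangents in $\hat z^t$. The result has smallest singular value at least $\sqrt n/2$.
- **(b)** The matrix of $y$-parts of $u_i$ for $t''-\ell\le i<t''$ has norm at most $2\sqrt n$. So does the same matrix with the entries absent from $\hat y^t$ set to zero.
- **(c)** If $t\ge m$, then $\sum_{i=t-m}^{t-1}\zeta_i^2\ge\kappa m$.
- **(d)** If $t=1$, then $|\zeta_0|\ge p$.

We use the following facts about a standard Gaussian $a\times c$ matrix with $a\ge c$ [18, Theorem II.13]. Its expected norm is at most $\sqrt a+\sqrt c$. Each of the events $\sigma_{\max}>\sqrt a+\sqrt c+\epsilon$ and $\sigma_{\min}<\sqrt a-\sqrt c-\epsilon$ has probability at most $e^{-\epsilon^2/2}$. The bound on $\sigma_{\max}$ survives zeroing prescribed entries, by Jensen's inequality and Gaussian concentration.

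The projection in (a) has rank at least $n-m$. It is determined by tangents outside the window, so it is independent of the matrix. Taking $\epsilon=\sqrt n/4$ and using $n\ge256m$, conditions (a) and (b) fail with total probability at most $3e^{-n/32}$. By the Chernoff bound, (c) fails with probability at most $(e\kappa)^{m/2}\le(300/A)^m$. Condition (d) fails with probability at most $p$. All these estimates hold conditionally on the tangents $u_i$ with $i<t-2K$.

Let $\mathcal G_t$ be the event that the conditions hold at all times up to $t$, with $\mathcal G_t$ certain for $t\le0$. It is determined by $u_0,\dots,u_{t-1}$. Hence

$$\Pr(\mathcal G_t)\ge\Pr(\mathcal G_{t-1})-2p\Pr(\mathcal G_{t-2K}).$$

The hypotheses give $p\le3e^{-8m}+160^{-m}\le1/(80m)\le1/(16K)$, so $(1-4p)^{2K}\ge1/2$.

We now use the induction from the Lovász local lemma. If $\Pr(\mathcal G_j)\ge(1-4p)\Pr(\mathcal G_{j-1})$ for all $j<t$, then $\Pr(\mathcal G_{t-2K})\le2\Pr(\mathcal G_{t-1})$, and the same inequality follows for $j=t$. Therefore

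$$\Pr(\mathcal G_t)\ge(1-4p)^t\ge2^{-t/(2K)}. \tag{11}$$

**Growth.** We claim that on $\mathcal G_t$, for every $0\le j\le t$,

$$S_j\ge100\,S_{j-\ell}\qquad\text{and}\qquad\|g_j\|^2\ge\tfrac14S_{j'}. \tag{12}$$

Suppose both inequalities hold before time $j$. The first is trivial for $j\le\ell$. For $j>\ell$, condition (c) gives

$$S_j\ge\eta^2n\sum_{i=j-m}^{j-1}\zeta_i^2\,\frac{S_{i-m+1}}4\ge\frac{\eta^2n\kappa m}4S_{j-\ell}=100\,S_{j-\ell}.$$

For the second inequality we may assume $S_{j'}>0$. The projection in (a) removes every term of $\hat z^j$ outside the window, so

$$\|\hat z^j\|^2\ge\tfrac14(S_{j'}-S_{j'-\ell})\ge\tfrac15S_{j'}.$$

Next split the updates in $\hat y^j$ into windows of length $\ell$, going back from $j''$. Only the most recent window contains partial updates. Since $y^0=0$, condition (b) at times $j,j-\ell,\dots$ gives

$$\|\hat y^j\|\le2\sum_{a\ge0}\sqrt{S_{j''-a\ell}}\le2\sum_{a\ge1}10^{-a}\sqrt{S_{j'}}=\tfrac29\sqrt{S_{j'}}.$$

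Thus $\|\hat y^j\|^2\le\|\hat z^j\|^2/4$, and $\theta\ge3/5$ at $\hat w^j$. By (9), $\|g_j\|^2\ge4\theta^2N\ge S_{j'}/4$. This proves (12).

Condition (d) and $\|g_0\|=1$ give $S_1\ge\eta^2np^2$. For $t\ge m$, (12) gives $\|g_t\|^2\ge\frac14\,100^{\lfloor(t-m)/\ell\rfloor}S_1$. Since $m,\ell\le K$, this implies (5). Multiplying by (11) gives $\mathbb E\|g_t\|^2=\Omega(50^{t/K})$, and (10) transfers the bound to the iterates. $\square$

## F Proof of Theorem 6.3

Take $n=d/K-1$, with $y$ in the first module and $z$ in the last, and put $\eta_t=\gamma_tL/9$. Implied constants may depend on $K$, $L$ and the stepsizes, but not on $n$.

Call iteration $t$ active if $\gamma_t>0$. Let $i<j$ be the first pair of consecutive active iterations with $j-i<K$. Every active iteration $t\le i$ has $\hat w^t=w^t$, while

$$\hat y^j=y^i,\qquad \hat z^j=z^i-\eta_is_iu_i^z.$$

Lemmas 5.5 and 6.1 give $\mathbb EF(w^t)=O(1)$ and $\mathbb E\|g_t\|^2=O(1)$ for active $t\le i$. Iterating (10) over these iterations gives $\mathbb E\|g_i\|^2=\Omega(1)$. By (6) and the triangle inequality in $L^2$, both $\mathbb EN(w^i)$ and $\mathbb EN(\hat w^j)$ are $O(n)$.

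Cauchy–Schwarz now shows that $\mathbb E|q(w^i)|$ and $\mathbb E|\langle z^i,g_i^z\rangle|$ are $O(\sqrt n)$. Using (6) again,

$$\mathbb Eq(\hat w^j)\ge\mathbb Eq(w^i)-2\eta_i\mathbb E\langle z^i,g_i^z\rangle+n\eta_i^2\,\mathbb E\|g_i\|^2=\Omega(n).$$

By (9) and Cauchy–Schwarz,

$$\mathbb E\|g_j\|^2\ge\frac{4(\mathbb Eq(\hat w^j))^2}{\mathbb EN(\hat w^j)}=\Omega(n).$$

Inequality (10) proves the first claim with $t=j+1$.

For AlignedFGD, $\hat w^t$ is an earlier iterate. Lemmas 5.5 and 6.1 then give $\mathbb EF(w^{t+1})\le O(1)\max_{s\le t}\mathbb EF(w^s)$. This bounds $\mathbb E\|\nabla F(w^t)\|^2$ uniformly in $n$ for each fixed $t$. $\square$

## G Proof of Theorem 6.4

The upper bounds follow from Theorem 5.7 with $\sigma=0$ and the largest permitted stepsize. For AlignedFGD, use $\sqrt{rK}\le(r+K)/2$, and note that its evaluated weights run through all the iterates.

For the lower bounds, fix a stepsize $\gamma$ whose worst-case ratio is finite. The following arguments apply to both $\hat w^t$ and $w^t$.

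**One coordinate.** Take $f=Lx^2/2$, with $x$ in module $0$ and $x^0=1$. For both methods, $e_t=\mathbb Ex^t$ obeys $e_{t+1}=e_t-\gamma Le_{t-K+1}$, and the ratio is at least $2\sum_{t\ge0}e_t^2$.

For $0\le t\le K$ we have $e_t=1-t\gamma L$. Minimizing over $\gamma$ gives

$$\sum_{t=0}^Ke_t^2\ge\frac{(K+1)(K+2)}{2(2K+1)}\ge\frac K4.$$

Induction also gives $1-t\gamma L\le e_t\le1$ for $0\le t\le1/(\gamma L)$, so $\sum_te_t^2\ge1/(3\gamma L)$. The worst-case ratio is therefore at least

$$\max\Big\{\frac K2,\ \frac2{3\gamma L}\Big\}. \tag{13}$$

**The trace.** Take $f=\frac L2\|Pw\|^2$, where $P$ projects onto $\lfloor r\rfloor$ coordinates and $Pw^0\ne0$. Put $X=\sum_t\mathbb E\|Pw^t\|^2$ and $\hat X=\sum_t\mathbb E\|P\hat w^t\|^2$. They differ by finitely many initial terms, so $X\le\hat X<\infty$. By (6),

$$\mathbb E\|Pw^{t+1}\|^2=\mathbb E\|Pw^t\|^2-2\gamma L\,\mathbb E\langle Pw^t,P\hat w^t\rangle+\gamma^2L^2(\lfloor r\rfloor+2)\,\mathbb E\|P\hat w^t\|^2.$$

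Summing over $t$ and applying Cauchy–Schwarz gives $\gamma^2L^2(\lfloor r\rfloor+2)\hat X\le2\gamma L\hat X$. Hence $\gamma L\le2/r$, and (13) is $\Omega(r+K)$ for both methods.

**Cancellation.** If $b<257K$, then $\sqrt{bK}=O(K)$ and nothing remains to prove. Otherwise take the loss of Theorem 6.2 with $\nu=\lfloor b/K\rfloor-1$. It belongs to the class, because $2n+1\le K\nu+1\le b$. Moreover, $nm=m^2\nu\ge bK/50$.

The ratio for AsyncFGD is finite, so Theorem 6.2 forces $\gamma L\sqrt{nm}<48000$. Then (13) is $\Omega(\sqrt{bK})$, which completes the proof. $\square$
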